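\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}

\def\A{\mathcal{A}}
\def\S{\mathcal{S}}
\def\X{\mathcal{X}}
\def\C{\mathcal{C}}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\p{\boldsymbol{p}}
\def\w{\boldsymbol{w}}
\def\bb{\boldsymbol{b}}
\def\cc{\boldsymbol{c}}
\def\dd{\boldsymbol{\delta}}
\def\1{\mathbf{1}}

\title{\textbf{Learning to Settle: Why $Q$-Learning Firms Lock In from Every $Q$-Table}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chica, Guo and Lerman proved that $Q$-learning firms are absorbed at a supracompetitive price if their $Q$-tables satisfy two inequalities when experimentation ends. We prove an absorption theorem with no condition on the tables. Consider any finite repeated pricing game in which different own prices give different profits. For almost every constant learning rate and discount factor, greedy play changes only finitely often, prices lock in at a fixed profile or a cycle, and the tables converge. The number of changes is bounded uniformly over bounded sets of tables, and the bound survives small perturbations. Strategies also lock in, almost surely, in stochastic games. Counterexamples show that none of the hypotheses can simply be dropped; in particular, the theorem fails for Robbins--Monro learning rates. Finally, starting from the all-zero table, we identify a regime in which a supracompetitive price is locked in with probability exponentially close to one.
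\end{abstract}

\section{Introduction}

Much of the evidence that pricing algorithms can collude comes from simulations in the style of \citet{calvano}. Firms run $Q$-learning with a constant learning rate, experimentation fades, and prices are recorded once the strategies stop changing. \citet{cgl}, henceforth CGL, developed a theory of this lock-in for $n$ firms and $m+1$ prices. Their Theorem~1 shows that play is absorbed at a collusive price if the table at the end of experimentation ranks that price first and values no deviation above permanent collusion. Their Theorem~2 gives a positive lower bound, never larger than $(m+1)^{-2n}$, on the probability of reaching such a table from zero. These results leave three questions open:
\begin{enumerate}
\item Must play settle when the table does not satisfy these conditions?
\item Does it settle when demand or costs are random?
\item Can lock-in at a supracompetitive price be likely, and not only possible?
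\end{enumerate}

We answer these questions for the algorithm of CGL. Our main result, Theorem~\ref{thm:main}, shows that lock-in occurs from every table. In a repeated game, the firms change their behavior a bounded number of times and then repeat a cycle of distinct price profiles. In a stochastic game, the number of changes has an exponential tail. In both cases the tables converge, and we identify the limit. No symmetry, dominance or potential structure is needed. Proposition~\ref{prop:cycle} adds a test for absorption in a given cycle, which for a cycle of length one is the pair of conditions of CGL.

The theorem has three hypotheses that CGL do not need. Different own prices must give different profits, the learning rate must be nearly constant, and the learning rate and discount factors must avoid a null set. Proposition~\ref{prop:sharp} shows that play can fail to settle when any one of them is removed.

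We then turn to emergence. Theorem~\ref{thm:emerge} starts from the all-zero table and lets the firms learn slowly for $T$ periods. With probability at least $1-Ce^{-cT}$, each firm locks in its best response to uniformly random rival prices. This price can be supracompetitive, as a standard linear example shows.

To our knowledge, Theorem~\ref{thm:main} is the first convergence theorem for independent greedy $Q$-learning with real-valued tables that holds from every table in general-sum games with memory.

\subsection*{Related Literature}

\citet{watkins} prove convergence for a single agent with decreasing learning rates. For several agents with memory, \citet{ashkenazi} show that a strict subgame perfect equilibrium is preserved with high probability when the tables start near its action values. \citet{bertrand} prove convergence to a cooperative policy in a prisoner's dilemma with a shared, optimistic table. Both results restrict the initial table. Ours does not, but its limit need not be an equilibrium. That updating only the chosen action can leave prices high is emphasized by \citet{asker}.

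Closest to our main result are studies in which action values lie on a finite grid, such as \citet{dolgopolov}. \citet[Proposition~1]{xuzhao} show that two memoryless greedy learners reach an absorbing state in Bertrand-style games. \citet[Lemma~2]{liu} show that recurrent greedy play in a prisoner's dilemma with memory is a cycle of distinct states. They observe that the lower of a player's two action values cannot increase, and our Lemma~\ref{lem:potential} is the same observation for many actions. On a finite grid, this value can fall only finitely often, with a bound that grows with the precision. With real values it can fall infinitely often by summable amounts, and in some games it does. The main step of our proof rules this out. The resulting bound does not depend on the precision.

Our conclusion resembles the generic periodicity of piecewise contractions \citep{nogueira,gaivao}. Those results do not apply here. The greedy update is not a piecewise contraction, because it leaves unused entries fixed, and these entries act as thresholds that the dynamics itself moves. We use a non-Archimedean absolute value instead. Excluding a real configuration in this way is a classical device; see \citet{monsky}.

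Finally, \citet{lambin} explains high prices by approximating learning with uniform exploration followed by greedy play. Theorem~\ref{thm:emerge} rests on the same averaging idea and gives a probability bound for the exact softmax process.

\subsection*{Structure of the Rest of the Paper}

Section~\ref{sec:model} presents the model. Section~\ref{sec:stability} states the absorption theorem, describes the limit cycles and gives the counterexamples. Section~\ref{sec:emergence} studies the all-zero table. Section~\ref{sec:policy} contains implications and extensions, and Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{app}.

\section{A Model of $Q$-Learning with Bounded Experimentation}\label{sec:model}

We recall the model of CGL.

\textbf{Actions and states:} Firms $i\in[n]$, $n\ge2$, choose prices from $\A=\{a^0<\dots<a^m\}$, $m\geq1$. A market state $s_t$ in a finite set $\S$ evolves according to a law $P(s_{t+1}\mid\p_t,s_t)$, where $\p_t\in\A^n$ is the price profile. Firms condition on the \emph{state} $x_t=(s_t,\p_{t-1})\in\X:=\S\times\A^n$. We write $P(x'\mid x,\p)$ for the induced law on $\X$, and $M:=|\A^n|$. The case $|\S|=1$ is the \emph{repeated game}, in which $x_t=\p_{t-1}$.

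\textbf{Profits:} Firm $i$ earns $\pi^i(\p,s)\in[0,\bar\pi]$ and has discount factor $\delta_i\in(0,1)$. We also write this profit as $\pi^i(x,\p)$ when $s$ is the market state of $x$, and as $\pi^i(\p)$ in the repeated game.

\textbf{Tables:} Firm $i$ keeps a table $Q^i_t:\X\times\A\to\R$. Put $V^i_t(x):=\max_aQ^i_t(x,a)$. The symbol $\|\cdot\|$ denotes the maximum norm.

\begin{algorithm}[CGL, Algorithm 2]\label{alg}
Fix a deadline $T$, learning rates $\alpha_t\in(0,1)$ and temperatures $\beta_t>0$. At each time $t\ge1$:
\begin{enumerate}
\item[(a)] If $t<T$, the firms draw prices independently, and firm $i$ draws $a$ with probability proportional to $\exp(Q^i_t(x_t,a)/\beta_t)$. If $t\geq T$, firm $i$ charges a maximizer of $Q^i_t(x_t,\cdot)$.
\item[(b)] The state $x_{t+1}$ is drawn from $P(\cdot\mid x_t,\p_t)$.
\item[(c)] Each firm changes one entry of its table:
\begin{equation}\label{eq:update}
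Q^i_{t+1}(x_t,p^i_t)=(1-\alpha_t)Q^i_t(x_t,p^i_t)+\alpha_t\Big[\pi^i(x_t,\p_t)+\delta_i\sum_{x'}P(x'\mid x_t,\p_t)V^i_t(x')\Big].
\end{equation}
\end{enumerate}
\end{algorithm}

In the repeated game, \eqref{eq:update} is the usual $Q$-learning update. CGL break ties uniformly; we allow any rule that does not anticipate the future. For any $K\ge\bar\pi$, the update preserves the bound
\begin{equation}\label{eq:bound}
(1-\delta_i)\|Q^i_t\|\le K\qquad\text{for all }i\in[n].
\end{equation}

\begin{assumption}[Different prices give different profits]\label{ass}
For all $i$ and $s$, if $p^i\ne\tilde p^i$ then $\pi^i(\p,s)\neq\pi^i(\tilde\p,s)$.
\end{assumption}

Suppose that $\pi^i(\p,s)=(p^i-c_i)\,d^i(\p,s)$ with positive demand $d^i$, as in the logit model. Each equality excluded by Assumption~\ref{ass} is then an affine equation in $c_i$ that does not hold identically. The assumption therefore holds for all but finitely many values of each marginal cost.

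\textbf{Generic parameters:} Let $\mathbb F$ be the subfield of $\R$ generated by the profits and transition probabilities. We call $(\alpha,\dd)=(\alpha,\delta_1,\dots,\delta_n)\in(0,1)^{n+1}$ \emph{generic} if, for each $i$, no nonzero polynomial with coefficients in $\mathbb F$ vanishes at $(\alpha,\delta_i)$. Since $\mathbb F$ is countable, almost every point is generic. This remains true among points with a common discount factor.

\section{Unconditional Stability under $Q$-Learning}\label{sec:stability}

\subsection{Absorption from Every Table}

A time $t>T$ is a \emph{switch} if $x_t$ was visited during $[T,t)$ and $\p_t$ differs from the profile played at the latest such visit. Let $Z$ be the total number of switches.

\begin{theorem}[Absorption from every table]\label{thm:main}
Suppose that Assumption~\ref{ass} holds, and fix $K\geq\bar\pi$. There is an open set $\mathcal G\subset(0,1)^{n+1}$ containing every generic point such that, for each $(\alpha,\dd)\in\mathcal G$, there are $N<\infty$ and $\eta>0$ with the following property. Let the firms follow Algorithm~\ref{alg} with $|\alpha_t-\alpha|\le\eta$ for $t\ge T$, from any state $x_T$ and any table $Q_T$ satisfying \eqref{eq:bound}. Then:
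\begin{enumerate}
\item[(a)] In the repeated game, $Z\le N$. In general, $\P(Z>hN)\le2^{-h}$ for every integer $h\ge1$.
\item[(b)] Almost surely, and on every path in the repeated game, there are a time $\tau$, a set $R\subset\X$ and a map $\w:R\to\A^n$ such that $x_t\in R$ and $\p_t=\w(x_t)$ for all $t\geq\tau$. The set $R$ is closed under the transitions induced by $\w$. If $V^i_{\w}(x)$ denotes firm $i$'s expected discounted profit from $x$ under $\w$, then
\[
\lim_{t\to\infty}Q^i_t(x,a)=\begin{cases}V^i_{\w}(x)&\text{if }x\in R\text{ and }a=w^i(x),\\ Q^i_\tau(x,a)&\text{otherwise.}\end{cases}
\]
Moreover, $Q^i_\tau(x,a)\le V^i_{\w}(x)$ for all $x\in R$ and $a\ne w^i(x)$.
\end{enumerate}
\end{theorem}

Every table satisfies \eqref{eq:bound} for some $K$. For generic parameters the theorem therefore covers every initialization and every history of experimentation. The constant $N$ does not depend on the table, the deadline or the tie-breaking rule.

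The proof is in Appendices~\ref{app:lemmas}--\ref{app:main}, and its idea is the following. A firm abandons a price only when the value of that price falls to or below the second-highest entry in its row. Any undershoot permanently reduces the sum of the non-maximal entries, which is bounded. If there were many switches, there would be long stretches of switches with almost no undershoot. A limit of such stretches is an infinite sequence of exact ties. To exclude it, we measure numbers by an absolute value in which $1-\alpha$ and $\delta_i$ are small and every nonzero profit difference has size one. In this absolute value, an entry is eventually close to the last profit used to update it. Two prices abandoned at the same threshold must then have earned the same profit, contrary to Assumption~\ref{ass}.

\subsection{Price Cycles and Supracompetitive Profits}

In the repeated game, Theorem~\ref{thm:main} says that prices eventually run through a \emph{limit cycle} $\C=(\cc_1,\dots,\cc_\ell)$ of distinct profiles. With indices modulo $\ell$, the value of a cycle is
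\[
V^i_\C(\cc_l)=\frac1{1-\delta_i^\ell}\sum_{h=1}^{\ell}\delta_i^{h-1}\pi^i(\cc_{l+h}).
\]
The next result recognizes absorption from the table at a single time. Its first part holds for every game and all parameters.

\begin{proposition}[Absorption in a given cycle]\label{prop:cycle}
Consider the repeated game, a cycle $\C$ and a time $\tau\ge T$ at which $\p_{\tau-1}$ or $\p_\tau$ belongs to $\C$. Suppose that for all $i$, $l$ and $a\ne c^i_{l+1}$:
\begin{enumerate}
\item[(i)] $Q^i_\tau(\cc_l,a)<\sum_{h=1}^j\delta_i^{h-1}\pi^i(\cc_{l+h})+\delta_i^jQ^i_\tau(\cc_{l+j},c^i_{l+j+1})$ for $j=0,\dots,\ell-1$;
\item[(ii)] $Q^i_\tau(\cc_l,a)\le V^i_\C(\cc_l)$.
\end{enumerate}
Then prices follow $\C$ from time $\tau$ on.

Conversely, in the setting of Theorem~\ref{thm:main}, the limit cycle satisfies (ii) at all large $\tau$. It also satisfies (i) at all large $\tau$ if the inequalities (ii) are strict or, almost surely, if $\ell=1$ and ties are broken uniformly.
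\end{proposition}

For $\ell=1$ these are the conditions in Theorem~1 of CGL. The converse shows that they capture, almost surely, every path that ends at a fixed price. We can also say something about profits without knowing the table at the deadline.

\begin{corollary}[Competition or a gain for every firm]\label{cor:gain}
Consider the repeated game in the setting of Theorem~\ref{thm:main}. Suppose that the one-stage Nash profile is $\p^*=(a^0,\dots,a^0)$, that profits strictly increase in each rival's price, and that $Q^i_1(x,a^0)\geq\pi^i(\p^*)/(1-\delta_i)$ for all $i$ and $x$. Then either play is absorbed at $\p^*$, or every firm's long-run average profit strictly exceeds $\pi^i(\p^*)$.
\end{corollary}

On such a grid, the condition on $Q_1$ holds for the initialization of \citet{calvano}, which values each price by its discounted profit against uniformly random rivals.

\subsection{The Role of the Hypotheses}

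\begin{proposition}[Perpetual switching]\label{prop:sharp}
In each of the following repeated duopolies, some table $Q_T$ leads to $Z=\infty$ under every tie-breaking rule.
\begin{enumerate}
\item[(a)] A prisoner's dilemma satisfying Assumption~\ref{ass}, with $\delta_1=1/2$ and any constant learning rate.
\item[(b)] Homogeneous Bertrand competition with at least three prices, which violates Assumption~\ref{ass}, with any discount factors and any constant learning rate.
\item[(c)] Every game in a nonempty open set of three-price games, with $\delta_1,\delta_2\le1/40$ and any nonincreasing learning rates such that $\sum_t\alpha_t=\infty$ and $\sum_{t\ge T}\alpha_t^2\le1/4$.
\end{enumerate}
\end{proposition}

Part (c) includes $\alpha_t=1/(t+1)$ with $T\ge4$. Thus the learning rates used in single-agent convergence theory can prevent lock-in. They make the undershoots summable, whereas a constant rate wears down the values of abandoned prices.

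\section{Emergence of Supracompetitive Prices}\label{sec:emergence}

This section concerns the repeated game with $Q_1\equiv0$ and $\alpha_t\equiv\alpha$. It needs neither Assumption~\ref{ass} nor genericity. Put
\[
\tilde\pi^i(a):=(m+1)^{1-n}\sum_{\p^{-i}}\pi^i(a,\p^{-i}),\qquad D:=(m+1)^{n+1}.
\]

\begin{theorem}[Emergence with high probability]\label{thm:emerge}
Suppose that each $\tilde\pi^i$ has a unique maximizer $b^i$, and that $\pi^i(\bb)>0$ for all $i$, where $\bb=(b^1,\dots,b^n)$. Fix
\[
0<A<\min_i\frac{D\,\pi^i(\bb)}{(1-\delta_i)\,\tilde\pi^i(b^i)}.
\]
There are $C,c>0$, depending only on the game, the discount factors and $A$, such that if $\alpha T\le A$ and $\beta_t\ge C\alpha T$ for all $t<T$, then
\[
\P\big(\p_t=\bb\text{ for all }t\ge T\big)\ \ge\ 1-Ce^{-cT}.
\]
\end{theorem}

For any constant temperature, the hypotheses allow $T$ to be a fixed multiple of $1/\alpha$. The failure probability is then exponentially small in $1/\alpha$.

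For example, let $\pi^i(\p)=p^i(1-p^i+\frac12\bar p^{-i})$, where $\bar p^{-i}$ is the rivals' mean price. The Nash price is $2/3$ and the monopoly price is $1$. On the grid $\{\frac{16}{24},\frac{17}{24},\dots,1\}$, whose mean is $5/6$, we have $b^i=17/24$ and $\pi^i(\bb)=527/1152>4/9$, the Nash profit. Hence $17/24$ is a collusive-enabling price in the sense of CGL. Their lower bound for locking it in is at most $9^{-2n}$, while ours tends to one. Their bound does apply to every such price and every schedule, which ours does not.

At low temperatures the outcome is different, and it shows why Theorem~\ref{thm:main} must allow cycles.

\begin{proposition}[Fixed prices can be rare]\label{prop:cold}
If all profits are at least $\underline\pi>0$, then
\[
\P(\p_t\text{ is eventually constant})\le\frac3{\sqrt M}+nm\sum_{t<T}e^{-\alpha\underline\pi/\beta_t}.
\]
\end{proposition}

\section{Policy Implications and Extensions}\label{sec:policy}

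\subsection{Policy implications}

Stable strategies are sometimes read as a sign that algorithms have reached an equilibrium. By Theorem~\ref{thm:main}, greedy $Q$-learners with a constant learning rate generically stabilize whatever the incentives in the game. Stability alone is therefore not evidence of a reward-punishment scheme. Theorem~\ref{thm:emerge} points to a design choice that an audit could examine. The selected price is the best response to a uniform draw from the grid, so whoever chooses the grid influences the long-run price.

\subsection{Extensions}

\textbf{Unbounded experimentation.} Because $N$ is uniform over tables, Theorem~\ref{thm:main} applies between any two experiments.

\begin{corollary}\label{cor:explore}
Consider the repeated game with no deadline and any exploration rule. Suppose that the hypotheses of Theorem~\ref{thm:main} on the game, parameters and table hold from time $1$. Let $Y_t$ count the periods up to $t$ in which some firm charges a non-maximizing price. Then at most $(N+M+1)(Y_t+1)$ switches occur in $[1,t]$. In particular, under $\varepsilon_t$-greedy exploration, almost surely:
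\begin{enumerate}
\item[(a)] if $\sum_t\varepsilon_t<\infty$, prices lock in at a cycle and the tables converge;
\item[(b)] if $\varepsilon_t\to0$, the fraction of periods that are switches tends to zero.
\end{enumerate}
\end{corollary}

Part (a) includes the exponentially decaying exploration of \citet{calvano}.

\textbf{Rounding and noise.} The proof of Theorem~\ref{thm:main}(a) permits an arbitrary error in every update, provided that the errors are below a fixed positive size and \eqref{eq:bound} continues to hold. The same $N$ therefore serves for all sufficiently precise implementations, and for profits observed with small bounded noise.

\section{Conclusion}\label{sec:conclusion}

Our findings are the following.
\begin{enumerate}
\item If different own prices give different profits, then for almost every constant learning rate and discount factor, greedy $Q$-learning locks in from every table. This holds in repeated and in stochastic games.
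\item Lock-in can fail at exceptional discount factors, under profit ties, and under decreasing learning rates.
\item From the all-zero table, slow learning can select a supracompetitive price with probability close to one.
\end{enumerate}
The main proof uses compactness, so it gives no numerical value for $N$. It also does not decide whether a particular rational parameter vector lies in the open dense set $\mathcal G$. These two questions, and the distribution of the limit cycle for general schedules, remain open.

\appendix
\section{Proofs}\label{app}

\subsection{Two Technical Lemmas}\label{app:lemmas}

Let $\theta^i_t(x)$ be the second-highest entry of $Q^i_t(x,\cdot)$, counted with multiplicity, and let
\[
\Phi_t:=\sum_{i,x}\Big[\sum_aQ^i_t(x,a)-V^i_t(x)\Big].
\]

\begin{lemma}[Undershoots]\label{lem:potential}
Suppose that at time $t$ each firm $i$ charges a maximizing price and replaces its entry by an arbitrary number $q^i$. Put $u^i_t:=\max\{\theta^i_t(x_t)-q^i,0\}$. Then
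\[
V^i_{t+1}(x_t)=q^i+u^i_t,\qquad 0\le\theta^i_t(x_t)-\theta^i_{t+1}(x_t)\le u^i_t,\qquad\Phi_t-\Phi_{t+1}=\sum_iu^i_t.
\]
If a price other than $p^i_t$ maximizes $Q^i_{t+1}(x_t,\cdot)$, then $V^i_{t+1}(x_t)=\theta^i_t(x_t)$.
\end{lemma}

\begin{proof}
The largest unchanged entry of the row is $\theta:=\theta^i_t(x_t)$, so the new maximum is $\max\{q^i,\theta\}=q^i+u^i_t$. It equals $\theta$ if an unchanged entry attains it. The new second-highest entry is $\theta$ if $q^i\geq\theta$, and lies in $[q^i,\theta]$ otherwise. The row sum changes by $q^i-V^i_t(x_t)$, and the maximum changes by this amount plus $u^i_t$.
\end{proof}

The second lemma describes arbitrarily long stretches of play without a switch. Fix $\alpha$, a firm $i$, and a map $\w$ from a subset of $\X$ to $\A^n$. For $x$ in its domain and $v\in\R^\X$, put
\[
H_x(v):=\pi^i(x,\w(x))+\delta_i\sum_{x'}P(x'\mid x,\w(x))\,v(x').
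\]
We define two kinds of \emph{elementary maps} of $\R^\X$ for $(i,\w)$.
\begin{itemize}
\item The map $f_x$, with \emph{support} $\{x\}$, replaces $v(x)$ by $(1-\alpha)v(x)+\alpha H_x(v)$ and leaves the other coordinates unchanged.
\item For a nonempty subset $B$ of the domain, the map $g_B$, with support $B$, sends $v$ to the unique $v'$ such that $v'=v$ off $B$ and $v'(x)=H_x(v')$ on $B$. Existence and uniqueness follow from $\delta_i<1$.
\end{itemize}
With $\lambda:=1-\alpha(1-\delta_i)<1$, we have
\begin{equation}\label{eq:contract}
|f_x(v)(x)-f_x(\tilde v)(x)|\le\lambda\|v-\tilde v\|.
\end{equation}
In particular, each $f_x$ is nonexpansive.

\begin{lemma}[Limits of long compositions]\label{lem:words}
Let $F_1,F_2,\dots$ be finite compositions of the maps $f_x$, each using every $x\in B$ and no other state. Then a subsequence converges pointwise to a finite composition of elementary maps whose supports have union $B$.
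\end{lemma}

\begin{proof}
We use induction on $|B|$; for $B=\emptyset$ all the maps are the identity. Read $F_j$ as a word in the order of application. Cut it successively into \emph{rounds}, which are shortest pieces containing every letter of $B$, and a remainder that misses some letter.

Suppose that the number of rounds tends to infinity along a subsequence. Every $f_x$ with $x\in B$ fixes $g_B(v)$, and $v-g_B(v)$ vanishes off $B$. By \eqref{eq:contract}, each round multiplies the distance to $g_B(v)$ by at most $\lambda$, and the remainder does not increase it. Hence $F_j(v)\to g_B(v)$.

Otherwise, pass to a subsequence on which the number of rounds, their last letters and the alphabet of the remainder are constant. A round with its last letter $x$ removed has alphabet $B\setminus\{x\}$. Apply the induction hypothesis to each of these finitely many pieces and to the remainder. Pointwise convergence passes to the composition because the maps are nonexpansive.
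\end{proof}

\subsection{Many Switches Force a Definite Undershoot}\label{app:key}

Fix a generic $(\alpha,\dd)$ and a number $\bar K$. An \emph{$\varepsilon$-run} is a finite sequence $(x_t,\p_t,Q_t)_{t_0\le t\le t_1}$ such that:
\begin{itemize}
\item all entries lie in $[-\bar K,\bar K]$, and $p^i_t$ maximizes $Q^i_t(x_t,\cdot)$;
\item $Q^i_{t+1}$ differs from $Q^i_t$ only at $(x_t,p^i_t)$, where it is within $\varepsilon$ of the right-hand side of \eqref{eq:update} computed with $\alpha$ and $\delta_i$.
\end{itemize}

\textbf{Regimes.} Let $r_0:=t_0$. Let $r_{k+1}$ be the first $t>r_k$ such that $x_t$ was visited during $[r_k,t)$ with a profile different from $\p_t$. \emph{Regime $k$} is the interval $[r_k,r_{k+1})$. If $B_k$ is the set of states visited in it, then $\p_t=\w_k(x_t)$ throughout the regime for some $\w_k:B_k\to\A^n$. A run \emph{has $L$ regimes} if $t_1=r_L$.

\textbf{Fairness.} An \emph{edge} is a triple $(x,\p,x')$ with $P(x'\mid x,\p)>0$. Let $\rho$ be the smallest of these probabilities, and fix an integer $\gamma\geq1$ with
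\begin{equation}\label{eq:gamma}
(\text{number of edges})\cdot\sum_{h\ge1}(1-\rho)^{\gamma h}\le\frac1{16}.
\end{equation}
A \emph{trial} of the edge is a time $t<t_1$ at which $(x_t,\p_t)=(x,\p)$ for the first time in the current regime. It \emph{succeeds} if $x_{t+1}=x'$. Split the trials of each edge chronologically into groups of sizes $\gamma,2\gamma,3\gamma,\dots$. The run is \emph{fair} if every complete group contains a success. In the repeated game, every trial of actual play succeeds.

\begin{lemma}\label{lem:key}
Under Assumption~\ref{ass}, there are $L\geq1$ and $\varepsilon>0$ such that $\Phi_{t_0}-\Phi_{t_1}\ge\varepsilon$ in every fair $\varepsilon$-run with $L$ regimes.
\end{lemma}

\begin{proof}
Suppose not. Then for every $j$ there is a fair $(1/j)$-run with $j$ regimes in which $\Phi$ falls by less than $1/j$. By Lemma~\ref{lem:potential}, in this run every $u^i_t$ is below $1/j$, and every $\theta^i_t(x)$ stays within $1/j$ of its initial value.

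\emph{Step 1 (a limit with exact ties).} Pass to a diagonal subsequence on which, for every $k$ and $i$, the pair $(B_k,\w_k)$ is eventually constant, $V^i_{r_k}$ converges to a vector $v^i_k$, and $\theta^i_{r_0}$ converges to a vector $\theta^i$. From now on $(B_k,\w_k)$ denotes the eventual value. The limit has four properties.

\emph{(P1) For every $k$, some $x\in B_k\cap B_{k+1}$ has $\w_k(x)\ne\w_{k+1}(x)$.} This follows from the definition of $r_{k+1}$.

\emph{(P2) If $x\in B_k$, and the next regime $k'$ containing $x$ exists and has $w^i_{k'}(x)\neq w^i_k(x)$, then $v^i_{k+1}(x)=\theta^i(x)$.} In run $j$, let $t$ be the last visit to $x$ in regime $k$. The row of $x$ is unchanged from $t+1$ until the next visit, when another price is a maximizer. Lemma~\ref{lem:potential} gives $V^i_{r_{k+1}}(x)=V^i_{t+1}(x)=\theta^i_t(x)$. Now let $j\to\infty$.

\emph{(P3) If $(x,\p,x')$ is an edge, and $x\in B_k$ with $\w_k(x)=\p$ for infinitely many $k$, then $x'\in B_k$ for infinitely many $k$.} Fix $h$. For all large $j$, the $h$th group of trials is complete and occupies the same finite set of regimes, all with index at least $h-1$. Fairness gives $x'\in B_k\cup B_{k+1}$ for one of these regimes $k$.

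\emph{(P4) For all $i$ and $k$, the vector $v^i_{k+1}$ is the image of $v^i_k$ under a finite composition of elementary maps for $(i,\w_k)$ whose supports have union $B_k$.} During regime $k$ of run $j$, Lemma~\ref{lem:potential} shows that $V^i_{t+1}$ differs from $f_{x_t}(V^i_t)$ only at $x_t$, and there by at most $2/j$. Define $\hat V_{r_k}:=V^i_{r_k}$ and $\hat V_{t+1}:=f_{x_t}(\hat V_t)$. By \eqref{eq:contract} and induction,
\[
\|V^i_t-\hat V_t\|\le\frac2{j(1-\lambda)}\qquad(r_k\le t\le r_{k+1}),
\]
however long the regime is. Apply Lemma~\ref{lem:words} to the nonexpansive compositions that take $\hat V_{r_k}$ to $\hat V_{r_{k+1}}$, and let $j\to\infty$ along the resulting subsequence.

By (P1), there are a firm $i$ and a state $x^*$ such that $w^i_k(x^*)\ne w^i_{k+1}(x^*)$ for infinitely many $k$. Fix them and write $v_k:=v^i_k$. Let $R$ be the set of states that lie in infinitely many $B_k$. Choose $k_0$ such that every pair $(x,\w_k(x))$ with $k\ge k_0$ and $x\in B_k$ occurs in infinitely many regimes. For such a pair, $x\in R$, and by (P3) the law $P(\cdot\mid x,\w_k(x))$ is supported on $R$.

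\emph{Step 2 (another absolute value).} By genericity, $X:=1-\alpha$ and $Y:=\delta_i$ are algebraically independent over $\mathbb F$. The field $\mathbb K:=\mathbb F(X,Y)\subset\R$ is thus a field of rational functions. For a nonzero polynomial $G\in\mathbb F[X,Y]$, let $\operatorname{ord}G$ be the least total degree of its monomials. Put $|G/G'|_*:=2^{\operatorname{ord}G'-\operatorname{ord}G}$ and $|0|_*:=0$. This is a non-Archimedean absolute value on $\mathbb K$, with
\[
|1-\alpha|_*=|\delta_i|_*=\tfrac12,\qquad|\alpha|_*=1,\qquad|z|_*=1\ \text{ for }z\in\mathbb F\setminus\{0\}.
\]
View $\R$ as a vector space over $\mathbb K$, and choose a $\mathbb K$-linear map $\Lambda:\R\to\mathbb K$ with $\Lambda(1)=1$. Extend the notation to real $z$ by $|z|_*:=|\Lambda(z)|_*$. This number is finite, and
\[
|z+z'|_*\le\max\{|z|_*,|z'|_*\},\qquad|\kappa z|_*=|\kappa|_*|z|_*\qquad(z,z'\in\R,\ \kappa\in\mathbb K).
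\]

\emph{Step 3 (each value approaches the last profit).} Put $\mu(v):=\max\{1,\max_{x\in R}|v(x)|_*\}$. Let $k\ge k_0$, write $\pi_x:=\pi^i(x,\w_k(x))$, and let $v'$ be the image of $v$ under an elementary map for $(i,\w_k)$ with support $B$. We claim that
\begin{equation}\label{eq:elem}
\mu(v')\le\mu(v),\qquad|v'(x)-\pi_x|_*\le\mu(v)/2\quad\text{for }x\in B.
\end{equation}
For $f_x$, the second inequality follows from
\[
v'(x)-\pi_x=(1-\alpha)(v(x)-\pi_x)+\alpha\delta_i\sum_{x'\in R}P(x'\mid x,\w_k(x))\,v(x'),
\]
because profits and probabilities have absolute value at most one. It implies the first. For $g_B$ and $x\in B$, we have
\[
v'(x)-\pi_x=\delta_i\sum_{x'\in R}P(x'\mid x,\w_k(x))\,v'(x'),
\]
so $|v'(x)-\pi_x|_*\le\mu(v')/2$. As $v'=v$ off $B$, this gives $\mu(v')\le\max\{\mu(v),\mu(v')/2\}$. Hence $\mu(v')\le\mu(v)$, and \eqref{eq:elem} follows.

By (P4) and \eqref{eq:elem}, the sequence $\mu(v_k)$ is nonincreasing for $k\ge k_0$, the vectors $v_{k+1}$ and $v_k$ agree off $B_k$, and
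\begin{equation}\label{eq:last}
|v_{k+1}(x)-\pi^i(x,\w_k(x))|_*\le\mu(v_k)/2\qquad(x\in B_k).
\end{equation}
For each $k\ge k_0$ there is $k'>k$ with $B_k\cup\dots\cup B_{k'-1}=R$. Then \eqref{eq:last} gives $\mu(v_{k'})\le\max\{1,\mu(v_k)/2\}$. It follows that $\mu(v_k)=1$ for all $k$ beyond some $k_1\geq k_0$.

\emph{Step 4 (contradiction).} List the regimes $k\ge k_1$ with $x^*\in B_k$. Along this list the price $w^i_k(x^*)$ changes infinitely often. Let $k$ and $k'$ be the members of the list just before two consecutive changes. Then $w^i_k(x^*)\neq w^i_{k'}(x^*)$, while (P2) gives $v_{k+1}(x^*)=\theta^i(x^*)=v_{k'+1}(x^*)$. By \eqref{eq:last},
\[
\big|\pi^i(x^*,\w_k(x^*))-\pi^i(x^*,\w_{k'}(x^*))\big|_*\le\tfrac12.
\]
By Assumption~\ref{ass}, this difference is a nonzero element of $\mathbb F$, so its absolute value is one. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

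Fix a generic point $(\alpha^\circ,\dd^\circ)$. Put $\bar\delta:=\max_i\delta^\circ_i$ and $\bar K:=2K/(1-\bar\delta)$, and take $L$ and $\varepsilon$ from Lemma~\ref{lem:key}. Let
\[
\eta^\circ:=\min\big\{\alpha^\circ/2,\ (1-\bar\delta)/2,\ \varepsilon/(8\bar K)\big\}.
\]
We prove (a) and (b) whenever $|\delta_i-\delta^\circ_i|<\eta^\circ$ for all $i$ and $|\alpha_t-\alpha^\circ|<\eta^\circ$ for all $t\geq T$. The theorem follows by taking $\mathcal G$ to be the union of these open boxes, intersected with $(0,1)^{n+1}$.

For such parameters, \eqref{eq:bound} keeps all entries in $[-\bar K,\bar K]$. The actual update differs from the update with parameters $(\alpha^\circ,\dd^\circ)$ by at most
\[
|\alpha_t-\alpha^\circ|(K+2\bar K)+|\delta_i-\delta_i^\circ|\bar K\le4\bar K\eta^\circ\le\varepsilon/2.
\]
This leaves room for the further errors mentioned in Section~\ref{sec:policy}.

\textbf{Part (a).} Divide play from time $T$ into regimes. Call $[r_{kL},r_{(k+1)L}]$ a \emph{window}, and call it \emph{completed} if $r_{(k+1)L}<\infty$. Each completed window is an $\varepsilon$-run with $L$ regimes. Since $\Phi$ is nonincreasing and $|\Phi|\le nm|\X|\bar K$, Lemma~\ref{lem:key} shows that at most
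\[
J:=\lceil2nm|\X|\bar K/\varepsilon\rceil
\]
completed windows are fair. Within a regime, only the first visit to a state can be a switch. Thus $Z\le WL|\X|$ if fewer than $W$ windows are completed. Put $N:=2JL|\X|$. In the repeated game all completed windows are fair, so $Z\le N$.

In general, the $r_k$ and the trial times are stopping times for the history of $(x_t,\p_t,Q_t)$. Each trial succeeds with conditional probability at least $\rho$. By \eqref{eq:gamma}, given the history at the start of a window, the probability that it is completed and unfair is at most $1/16$. If $W\ge2J$ windows are completed, at least $W/2$ of the first $W$ are unfair. A union bound over the set of unfair windows shows that this has probability at most $2^W16^{-W/2}=2^{-W}$. Taking $W=2Jh$ proves (a).

\textbf{Part (b).} We use only that $Z<\infty$ and that the learning rates are bounded away from zero. Let $R$ be the set of states visited infinitely often. Take $\tau\geq T$ later than all switches and all visits outside $R$. Then $\p_t=\w(x_t)$ for $t\ge\tau$, for some $\w:R\to\A^n$. By the conditional Borel--Cantelli lemma, $R$ is almost surely closed under the transitions of $\w$. In the repeated game this holds on every path.

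Let $t\ge\tau$ and $x\in R$. The row of $x$ does not change before the next visit, at which $w^i(x)$ is a maximizer. Hence $V^i_t(x)=Q^i_t(x,w^i(x))$. By \eqref{eq:update} and the Bellman equation for $V^i_{\w}$, the difference $d_t:=V^i_t-V^i_{\w}$ on $R$ satisfies
\[
d_{t+1}(x_t)=(1-\alpha_t)d_t(x_t)+\alpha_t\delta_i\sum_{x'\in R}P(x'\mid x_t,\w(x_t))\,d_t(x'),
\]
with the other coordinates unchanged. Each stretch of play that visits all of $R$ multiplies $\|d_t\|$ by at most $1-(1-\delta_i)\inf_{t\ge T}\alpha_t<1$. Thus $d_t\to0$. No other entry is updated after $\tau$. Finally, for $x\in R$ and $a\ne w^i(x)$, we have $Q^i_\tau(x,a)\le V^i_t(x)\to V^i_{\w}(x)$. \qed

\subsection{Proofs of Proposition~\ref{prop:cycle} and the Corollaries}

\begin{proof}[Proof of Proposition~\ref{prop:cycle}]
If $\p_{\tau-1}\notin\C$, the update at time $\tau$ changes no row of $\C$ and the next state is in $\C$. We may therefore assume that the current state is in $\C$. Fix $i$ and, for the current table, put
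\[
d_l:=Q^i(\cc_l,c^i_{l+1})-V^i_\C(\cc_l),\qquad z_l:=V^i_\C(\cc_l)-\max_{a\ne c^i_{l+1}}Q^i(\cc_l,a).
\]
Condition (ii) says that $z_l\geq0$, and (i) says that $z_l+\delta_i^jd_{l+j}>0$ for $0\le j<\ell$. The latter also holds for $j=\ell$, since
\[
z_l+\delta_i^\ell d_l=\delta_i^\ell(z_l+d_l)+(1-\delta_i^\ell)z_l.
\]
The case $j=0$ makes the cycle price the unique maximizer at every state of $\C$, for every firm. At state $\cc_k$ the firms therefore play $\cc_{k+1}$. The update replaces $d_k$ by $(1-\alpha_t)d_k+\alpha_t\delta_id_{k+1}$ and changes no $z_l$. Each quantity $z_l+\delta_i^jd_{l+j}$ with $j<\ell$ is either unchanged or replaced by a convex combination of itself and $z_l+\delta_i^{j+1}d_{l+j+1}$. Hence (i) and (ii) persist, and absorption follows by induction.

For the converse, (ii) is the last assertion of Theorem~\ref{thm:main}(b). The right-hand side of (i) converges to $V^i_\C(\cc_l)$, which settles the strict case. If $\ell=1$, then (i) holds weakly at all large times. At each tie, uniform tie-breaking changes the price with probability at least $1/2$. By the conditional Borel--Cantelli lemma, almost every absorbed path has only finitely many ties.
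\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gain}]
Put $v:=\pi^i(\p^*)/(1-\delta_i)$. Charging $a^0$ earns at least $\pi^i(\p^*)$, so every update preserves the inequalities $Q^i_t(x,a^0)\ge v$, $x\in\X$. Hence $V^i_\C\ge v$ on the limit cycle. Summing the identities $V^i_\C(\cc_l)=\pi^i(\cc_{l+1})+\delta_iV^i_\C(\cc_{l+1})$ shows that the average profit is $1-\delta_i$ times the average of $V^i_\C$. It is therefore at least $\pi^i(\p^*)$.

If equality holds for some $i$, then $V^i_\C\equiv v$, and so $\pi^i(\cc)=\pi^i(\p^*)$ for all $\cc\in\C$. Assumption~\ref{ass} gives $c^i=a^0$, and strict monotonicity gives $\cc=\p^*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explore}]
The bound \eqref{eq:bound} holds at all times. Removing the $Y_t$ exploratory periods leaves at most $Y_t+1$ intervals of greedy play. Each can be continued to an infinite greedy path. By Theorem~\ref{thm:main}(a), each contains at most $N$ switches apart from its at most $M$ first visits to states. This proves the bound.

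If $\sum_t\varepsilon_t<\infty$, the Borel--Cantelli lemma gives a last experiment, and Theorem~\ref{thm:main}(b) applies pathwise after it. If $\varepsilon_t\to0$, the strong law of large numbers gives $Y_t/t\to0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

All tables below are nonnegative and have a positive entry in every row. Positive entries stay positive, so a price with entry zero is never charged.

\textbf{Part (a).} Let $m=1$ and $\pi^i(\p)=1+\1\{p^i=a^0\}+2\cdot\1\{p^{-i}=a^1\}$. The four profits are distinct. At each state $x=(x^1,x^2)$, give firm 2 a positive entry only for the price $x^1$. It then copies firm 1's last price forever. The function $v(x):=4+2\cdot\1\{x^1=a^1\}$ satisfies
\[
v(x)=\pi^1(a,x^1)+\tfrac12v(a,x^1)\qquad\text{for both prices }a.
\]
Start with $Q^1_T(x,a)>v(x)$ for all $x$ and $a$. By this identity, the strict inequalities persist, and every cycle consistent with firm 2's play has value $v$ for firm 1. If $Z$ were finite, the proof of Theorem~\ref{thm:main}(b) would give an entry $Q^1_\tau(x,a)\le v(x)$, a contradiction.

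\textbf{Part (b).} At every state, give firm 2 a positive entry only for $a^0$, and give firm 1 positive entries only for $a^1$ and $a^2$. Firm 1 is always undercut and earns zero. If $Z$ were finite, its unused positive entry at a state of the limit cycle would be at most $V^1_\C=0$, a contradiction.

\textbf{Part (c).} Let $m=2$. At a profile in $\{a^1,a^2\}^2$, call firm 1 the \emph{winner} if the prices are equal, and firm 2 the winner otherwise. The other firm is the \emph{loser}. Let winners' profits lie in $(1,2)$, losers' profits in $(0,1/20)$, and all other profits in $(0,2)$.

At $x^\circ:=(a^0,a^0)$, give both firms the entries $0,\frac12,\frac14$ for $a^0,a^1,a^2$. At all other states give them the entries $1,0,0$. After at most one period, the state alternates between $x^\circ$ and $\{a^1,a^2\}^2$. Since $\delta_iV^i_t\le2\delta_i/(1-\delta_i)\le2/39$, the bracket in \eqref{eq:update} at $x^\circ$ is at least $1$ for the winner and lies in $[0,1/9]$ for the loser.

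A \emph{spell} is a maximal sequence of successive visits to $x^\circ$ with the same profile. We show by induction that every spell ends, and that at its start the loser has $V^i_t(x^\circ)\ge1/2$ and both firms have $\theta^i_t(x^\circ)\in[1/8,1/4]$. The inequalities hold for the first spell.

Suppose that they hold at the start of a spell. After each update, the winner's current entry is strictly above its second-highest entry, so the winner keeps its price. The learning rates at alternate times have an infinite sum, because they are nonincreasing. If the loser kept its price forever, its entry would thus fall below $1/8$. So the loser switches, and the roles are exchanged.

Let $\lambda$ be the product of $1-\alpha_t$ over the spell. The abandoned entry is at least $\lambda/2$ and at most $1/4$, so $\lambda\le1/2$. The former winner's entry is therefore at least $1-\lambda\ge1/2$, as required.

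Moreover, $\sum_{\rm spell}\alpha_t\ge1-\lambda\ge1/2$, so the last rate $\alpha'$ of the spell satisfies $\alpha'\le2\sum_{\rm spell}\alpha_t^2$. A positive undershoot forces a switch, so only the loser's last update can have one. It is at most $\alpha'\theta^i_t(x^\circ)\le\alpha'/4$. By Lemma~\ref{lem:potential}, each $\theta^i_t(x^\circ)$ has fallen in total by at most $\frac12\sum_{t\ge T}\alpha_t^2\le1/8$. This completes the induction. \qed

\subsection{Proofs of Section~\ref{sec:emergence}}

\begin{proof}[Proof of Theorem~\ref{thm:emerge}]
By enlarging $C$, we may assume that $T$ exceeds any fixed constant. We use the standard comparison of a stochastic recursion with its average.

\emph{Step 1 (the averaged table).} Put $y^i_1\equiv0$, $\bar y^i_t:=\max_ay^i_t(a)$, and
\[
y^i_{t+1}(a):=y^i_t(a)+\frac\alpha D\big[\tilde\pi^i(a)+\delta_i\bar y^i_t-y^i_t(a)\big].
\]
Induction gives $0\le y^i_t(a)\le(t-1)\alpha\tilde\pi^i(b^i)/D$ and
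\[
y^i_t(b^i)-y^i_t(a)=\big(1-(1-\alpha/D)^{t-1}\big)\big(\tilde\pi^i(b^i)-\tilde\pi^i(a)\big).
\]
For $t=T\ge2$, the first factor is at least $1-e^{-\alpha T/(2D)}\ge(\alpha T/A)(1-e^{-A/(2D)})$, by concavity. Let $E_t:=\max_{i,x,a}|Q^i_t(x,a)-y^i_t(a)|$. By these bounds and the choice of $A$, there is a constant $\varepsilon>0$ such that $E_T\le\varepsilon\alpha T$ implies
\[
Q^i_T(x,a)<Q^i_T(x,b^i)\le\frac{\pi^i(\bb)}{1-\delta_i}\qquad\text{for all }i,\ x\text{ and }a\ne b^i.
\]
On this event $\p_T=\bb$, and Proposition~\ref{prop:cycle} with $\ell=1$ gives absorption at $\bb$.

\emph{Step 2 (the error).} For fixed $(i,x,a)$, let $I_t:=\1\{\p_{t-1}=x,\ p^i_t=a\}$ and
\[
\zeta_t:=I_t\big[\pi^i(\p_t)+\delta_i\bar y^i_t-y^i_t(a)\big]-\frac1D\big[\tilde\pi^i(a)+\delta_i\bar y^i_t-y^i_t(a)\big].
\]
For $t<T$ we have $|\zeta_t|\le G:=2\bar\pi(1+A)$. By \eqref{eq:update}, the increment of $Q^i_t(x,a)-y^i_t(a)$ is within $2\alpha E_t$ of $\alpha\zeta_t$. Let $\Xi$ be the maximum of $|\sum_{k<t}\zeta_k|$ over $t\le T$ and all $(i,x,a)$. Then $E_t\le\alpha\Xi+2\alpha\sum_{k<t}E_k$, and the discrete Gronwall inequality gives $E_T\le\alpha\Xi e^{2A}$. It suffices to show that $\Xi\le4\varepsilon'T$ with the stated probability, where $\varepsilon':=\varepsilon e^{-2A}/4$.

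\emph{Step 3 (concentration).} An update raises the largest entry of a table by at most $\alpha\bar\pi$. Up to time $T$, all entries therefore lie in $[0,\bar\pi\alpha T]$, and each softmax probability is within a factor $e^{\bar\pi/C}$ of $1/(m+1)$.

Let $2\le t<T$. Given the prices up to period $t-2$, each value of $(\p_{t-1},\p_t)$ has probability within a factor $e^{2n\bar\pi/C}$ of $M^{-2}$. Under the uniform law, $\zeta_t$ has mean zero. Its conditional mean is thus at most $G(e^{2n\bar\pi/C}-1)\le\varepsilon'$ in absolute value, for $C$ large.

After these means are subtracted, the terms with even $t$ are martingale differences bounded by $2G$, and so are the terms with odd $t\geq3$. By the maximal Azuma--Hoeffding inequality, the partial sums of each family stay in $[-\varepsilon'T,\varepsilon'T]$ except with probability $2\exp(-\varepsilon'^2T/(8G^2))$. Also $|\zeta_1|\le\varepsilon'T$ for $T$ large. A union bound over the $nD$ triples $(i,x,a)$ gives
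\[
\P(\Xi>4\varepsilon'T)\le4nD\exp\big(-\varepsilon'^2T/(8G^2)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cold}]
Say that a firm \emph{departs} if, at a previously visited state, it charges a price other than the first one it charged there. Before the first departure, each unvisited row is zero. Each visited row has a single nonzero entry, which is at least $\alpha\underline\pi$. The first departure therefore occurs at a given $t<T$ with probability at most $nm\,e^{-\alpha\underline\pi/\beta_t}$, and it cannot occur at $t\ge T$.

At a new state the profile is uniform. Until the first departure, play can thus be coupled with the orbit of $\p_0$ under a uniformly random map of $\A^n$ to itself. By the classical count for random maps \citep{harris}, this orbit ends at a fixed point with probability
\[
\frac1M\sum_{j=1}^M\prod_{h=1}^{j-1}\Big(1-\frac hM\Big)\le\frac1M\sum_{j\ge0}e^{-j^2/(2M)}\le\frac{1+\sqrt{2M}}M\le\frac3{\sqrt M}.\qedhere
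\]
\end{proof}

\end{document}
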